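# Minimax Regret of Safe Simultaneous Learning and Control for Fully Actuated Diffusions using Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a controller can approach optimality while it learns an unknown nonlinear uncertainty from its own trajectory and never leaves a safe set. The system is fully actuated and has white noise in its input channels. The input is unbounded and penalized quadratically, and the safe set is a smooth bounded domain in $\mathbb R^n$. For a time-invariant uncertainty of known Hölder smoothness $s\ge0$, the minimax regret over a time $T$ has exact order $\log^2T$ if $n=1$, $T^{(n-1)/(2s+n+2)}$ if $2\le n<2s+4$, $\sqrt T\log T$ if $n=2s+4$, and $T^{(n-2)/(2s+n)}$ if $n>2s+4$. A certainty-equivalent controller built on Gaussian process (GP) regression attains these rates without deliberate exploration. It is almost surely safe whatever the quality of the learned model. The lower bound holds for every smooth system of this type and every safe controller.

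## 1 Introduction

A controller that learns during operation must keep the state safe while its model is still poor, and it must improve as data accumulate. The $\mathcal{CL}_1$-$\mathcal{GP}$ framework of Gahlawat et al. [1] gives these two tasks to different components. A robust adaptive loop confines the state to a tube, and a GP model of the matched uncertainty improves the plan. The stated aim is to reach optimality with safety decoupled from learning.

That work leaves the aim partly open. Its learned tubes are valid when the GP prior is correct. Its examples use data sampled across the state space, and the approach to optimality is shown by simulation. It does not say how fast a safe controller can become optimal using only its own trajectory, or whether safety slows learning down. It is also unclear whether uniform error bounds [2], on which the framework rests, measure the accuracy that control needs.

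### 1.1 Contributions

We answer these questions for fully actuated systems with white input noise, unbounded inputs and a quadratic input penalty. Theorems 3.2 and 3.3 show that, for uncertainties of known smoothness $s\geq 0$, the minimax regret under almost sure safety is, up to constant factors,

$$
\Psi(T)=\begin{cases}\log^2(2T), & n=1,\\ T^{\frac{n-1}{2s+n+2}}, & 2\le n<2s+4,\\ \sqrt T\,\log (2T), & n=2s+4,\\ T^{\frac{n-2}{2s+n}}, & n>2s+4.\end{cases}
$$

The analysis has three consequences.

- *Safety does not depend on the prior.* The controller is safe for every bounded uncertainty. If the assumed smoothness is wrong but the assumed magnitude bound is right, its regret is still sublinear.
- *Uniform error bounds are unnecessary.* The loss in average cost is at most quadratic in the $H^{-1}$ norm of the model error. For $n\le3$, the regret is $o(\sqrt T)$ even for bounded measurable uncertainties, which cannot be estimated in the supremum norm.
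- *Safety slows learning.* A good controller rarely approaches the boundary of the safe set, yet the optimal input is most sensitive to the model there. In the plane this forces regret $T^{1/(2s+4)}$, whereas $O(\log^2T)$ is attainable on a state space without boundary (Corollary 4.1).

The noise limits the information in the state, so the lower bound also applies to controllers with arbitrarily fast adaptation. Our controller replaces the contraction and $\mathcal L_1$ components of [1] by a barrier feedback. We do not treat underactuated systems or delay margins.

### 1.2 Related Work

GP confidence sets underlie many methods for safe exploration [2, 3]. Prajapat et al. [4] reach near-optimal performance in finite time, with safety holding with high probability. Brogat-Motte et al. [5] learn controlled diffusions safely by enlarging a set of admissible inputs. For continuous-time reinforcement learning from noisy derivatives, Treven et al. [6] give regret bounds that grow at least as the square root of the number of episodes. Hu and Simchi-Levi [7] find minimax exponents, all at least $1/2$, for discrete-time models with Sobolev kernels. These observation models differ from ours.

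For parametric linear systems, the cost of certainty equivalence is quadratic in the model error [8]. This gives polylogarithmic regret when the closed loop excites itself [9, 10]. The idea of bounding regret below by the error in estimating the optimal feedback appears in [11]. Nonparametric regret bounds for scalar diffusions have been obtained for impulse and singular control [12, 13]. We know of no earlier matching regret bounds for nonparametric control of diffusions under state constraints.

Several of our tools are classical. With a known model, the constrained problem is that of Lasry and Lions [14]. The logarithmic transformation of path integral control [15] solves it, and the optimal process is a conditioned diffusion [16]. Conjugacy of GP priors for drift estimation is described in [17]. The gain of one derivative and the special role of dimension two are known from the estimation of invariant densities [18], and GP drift estimates are studied in weak norms in [19]. Our lower bound adapts Assouad's method [20]. The main additional difficulties here are that the controller generates its own data and that the density of those data vanishes at the boundary.

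## 2 Preliminaries and Problem Statement

We consider the dynamics

$$
dx_t=f(x_t)\,dt+B(x_t)\big[(u_t+h(x_t))\,dt+dW_t\big],\qquad x_0\in\mathcal X, \tag{1}
$$

where $x_t,u_t\in\mathbb R^n$, $W$ is a standard Brownian motion, and $h$ is the unknown matched uncertainty. The running cost is $q(x)+\frac12|u|^2$. Any positive scalar noise level and input weight reduce to this form by scaling.

**Assumption 2.1.** The safe set $\mathcal X\subset\mathbb R^n$ is open, bounded and connected, with $C^\infty$ boundary. The known functions $f,B,q$ are $C^\infty$ on $\overline{\mathcal X}$, and $B(x)\in\mathbb R^{n\times n}$ is invertible there.

Fix $\Delta_h>0$, and let $\mathcal H^0$ be the set of Borel maps $h:\mathcal X\to\mathbb R^n$ with $|h|\le\Delta_h$. For $s>0$, put $j=\lceil s\rceil-1$. The class $\mathcal H^s$ consists of the restrictions to $\mathcal X$ of maps on $\mathbb R^n$ whose partial derivatives of orders $0,\dots,j$ are bounded by $\Delta_h$, and whose derivatives of order $j$ are $(s-j)$-Hölder with constant $\Delta_h$.

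**Assumption 2.2.** The uncertainty belongs to $\mathcal H^s$, where $s\ge0$ and $\Delta_h$ are known.

The controller observes the state. It therefore observes

$$
dY_t=B(x_t)^{-1}\big(dx_t-f(x_t)dt\big)-u_t\,dt=h(x_t)\,dt+dW_t,
$$

which is the continuous-time form of the measurements in [1].

**Definition 2.1.** A *safe controller* on $[0,T]$ consists of a filtered probability space $(\Omega,(\mathcal F_t),\mathbb P_0)$, an $(\mathcal F_t)$-Brownian motion $Y$, a progressively measurable input with $\int_0^T|u_t|^2dt<\infty$ almost surely, and a continuous adapted solution of $dx=(f+Bu)dt+B\,dY$ that almost surely stays in $\mathcal X$. Its law under a bounded uncertainty $h$ is given by

$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\exp\Big(\int_0^Th(x_t)\cdot dY_t-\frac12\int_0^T|h(x_t)|^2dt\Big). \tag{2}
$$

By Girsanov's theorem, (1) holds under $\mathbb P_h$. This is the usual weak formulation, and it allows memory and randomization. The measures $\mathbb P_h$ are equivalent, so safety for one bounded uncertainty implies safety for all of them.

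Let $\lambda_h$ be the least long-run average cost of a safe controller designed with knowledge of $h$. The *regret* is

$$
R_T(h)=\mathbb E_h\int_0^T\Big(q(x_t)+\frac12|u_t|^2\Big)dt-\lambda_hT .
$$

**Problem Statement:** Find the order of $\inf\sup_{h\in\mathcal H^s}R_T(h)$, where the infimum is over all safe controllers, and construct a controller that attains it.

Throughout, $\rho(x)=\operatorname{dist}(x,\partial\mathcal X)$ and $a=BB^\top$. The constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $\mathcal X,f,B,q,x_0,s,\Delta_h$ and on the order of any moment or Sobolev norm involved. We write $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|_{L^2}$ on $H_0^1(\mathcal X)$. Hardy's inequality and its dual read

$$
\|g/\rho\|_{L^2}\lesssim\|\nabla g\|_{L^2}\quad(g\in H_0^1),\qquad\qquad \|g\|_{-1}\lesssim\|\rho g\|_{L^2}. \tag{3}
$$

### 2.1 Bayesian learning

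Suppose that data are recorded over $[0,t]$, where $t\ge1$. Since data will be scarce near the boundary, we use a prior whose length scale grows there.

Take a Whitney decomposition of $\mathcal X$, that is, a partition into dyadic cubes whose distance to $\partial\mathcal X$ is between one and four diameters. Retain the cubes of side at least

$$\delta=t^{-1/(2s+n+2)}.$$

Divide each retained cube into equal dyadic *cells*. For a cell $Q$, let $\rho_Q$ be the side of its Whitney cube, and choose its own side $\ell_Q$ so that

$$
\tfrac12(t\rho_Q^2)^{-1/(2s+n)}<\ell_Q\le(t\rho_Q^2)^{-1/(2s+n)}.
$$

With $m_Q=\rho_Q^2\ell_Q^n$, we have

$$
\rho\asymp\rho_Q\ \text{on }Q,\qquad \ell_Q\le\delta\le\rho_Q,\qquad tm_Q\asymp\ell_Q^{-2s}\ge1. \tag{4}
$$

Let $e_Q(x)$ be the vector of monomials of degree at most $\lfloor s\rfloor$ in $(x-x_Q)/\ell_Q$, where $x_Q$ is the center of $Q$. Give the components of $h$ independent centered GP priors with kernel

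$$
K(x,x')=\sum_Q\ell_Q^{-2}\,e_Q(x)^\top e_Q(x')\,1_Q(x)1_Q(x').
$$

The exponent in (2) is quadratic in $h$. Hence the posterior mean on $Q$ is $\hat h=\hat\Theta_Q^\top e_Q$, where

$$
\hat\Theta_Q=\Big(\int_0^t(1_Qe_Qe_Q^\top)(x_\tau)\,d\tau+\ell_Q^2I\Big)^{-1}\int_0^t(1_Qe_Q)(x_\tau)\,dY_\tau^\top. \tag{5}
$$

On the discarded cubes, define $\hat h(x)$ by the polynomial of a cell nearest to $x$. If there are no cells, put $\hat h=0$. The *learned model* $\nu^+$ is the $\|\cdot\|_{-1}$-projection of $\hat h$ onto the closed convex set $\mathcal H^0$. The prior only defines the estimator; we never assume that $h$ is drawn from it.

### 2.2 Barrier control

For a model $\nu\in\mathcal H^0$, let $L_\nu=\frac12\operatorname{tr}(a\nabla^2)+(f+B\nu)\cdot\nabla$. Consider the principal eigenvalue problem

$$
(-L_\nu+q)\varphi_\nu=\lambda_\nu\varphi_\nu,\qquad \varphi_\nu>0\text{ in }\mathcal X,\qquad\varphi_\nu=0\text{ on }\partial\mathcal X,\qquad\int\varphi_\nu=1, \tag{6}
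$$

and set

$$
V_\nu=-\log\varphi_\nu,\qquad k_\nu=B^\top\nabla\varphi_\nu/\varphi_\nu .
$$

Lemma 3.2 will confirm that the eigenvalue $\lambda_h$ is the optimal average cost and that $k_h$ is an optimal feedback.

**Lemma 2.1.** *Problem (6) has a unique solution with $\varphi_\nu\in W^{2,p}(\mathcal X)$ for all $p<\infty$. Uniformly over $\nu\in\mathcal H^0$,*

$$|\lambda_\nu|\lesssim1,\qquad\|\varphi_\nu\|_{W^{2,p}}\lesssim1,\qquad\varphi_\nu\asymp\rho,\qquad1+|k_\nu|\asymp1/\rho.$$

*The map $\nu\mapsto(\lambda_\nu,\varphi_\nu)$ is continuous from the weak-$\ast$ topology to $\mathbb R\times C^1(\overline{\mathcal X})$.*

*Proof.* Existence, uniqueness and the bound on $\lambda_\nu$ are in [21]. The global $W^{2,p}$ estimate [22, Thm. 9.13] and interpolation give the Sobolev bound.

If $\nu_i\to\nu$ weak-$\ast$, any subsequence of $\varphi_{\nu_i}$ therefore has a further subsequence that converges in $C^1$. The limit is a nonnegative eigenfunction for $\nu$ with integral one. By the strong maximum principle and Hopf's lemma, it is positive and has nonzero normal derivative, so it equals $\varphi_\nu$. This proves continuity. The family $\{\varphi_\nu\}$ is thus compact in $C^1$, which gives the last two estimates. ∎

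**Lemma 2.2.** *Let $h,\nu\in\mathcal H^0$. From any $x\in\mathcal X$, system (1) with $u=k_\nu(x_t)$ has a solution that is unique in law and never leaves $\mathcal X$. Moreover,*

$$\mathbb E\int_0^1|k_\nu(x_t)|^2dt\lesssim1+|\log\rho(x)|.$$

*Proof.* The drift is locally bounded, so existence and uniqueness hold up to the exit time [23]. By (6), $L_\nu V_\nu=\lambda_\nu-q+\frac12|k_\nu|^2$. The Itô–Krylov formula then shows that $V_\nu(x_t)$ has drift

$$
\lambda_\nu-q-\tfrac12|k_\nu|^2-(h-\nu)\cdot k_\nu\le C-\tfrac14|k_\nu|^2 .
$$

The function $V_\nu$ is bounded below and tends to infinity at $\partial\mathcal X$. Stopping on its level sets and taking expectations proves both claims. ∎

## 3 Barrier Control with Gaussian Process Learning

**Definition 3.1.** The *barrier-GP controller* runs in epochs $i=0,1,\dots$ of length $2^i+1$, starting with $\nu_0=0$. During epoch $i$ it applies $u_t=k_{\nu_i}(x_t)$. The next model $\nu_{i+1}$ is learned as in Section 2.1 from the last $2^i$ time units of that epoch.

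We first bound the learning error. Put $\Phi(t)=\log (2t)$ if $n=1$, and $\Phi(t)=\Psi(t)$ otherwise. The proof is in Appendix B.

**Theorem 3.1.** *Let Assumption 2.1 hold. Run (1) with $u=k_\nu(x_t)$ for $t+1$ time units, from any state and with any $\nu\in\mathcal H^0$. Learn $\nu^+$ from the last $t\ge1$ units. If $h\in\mathcal H^s$, then*

$$\mathbb E_h\|\nu^+-h\|_{-1}^2\lesssim\Phi(t)/t.$$

*If only $h\in\mathcal H^0$, the bound holds with $\delta^2$ added to the right side.*

The next two lemmas, proved in Appendix A, connect this weak norm to the regret. For any safe controller, define

$$
\mathcal D[t_1,t_2]=\frac12\,\mathbb E_h\int_{t_1}^{t_2}|u_t-k_h(x_t)|^2dt .
$$

**Lemma 3.1.** *For $h,\nu\in\mathcal H^0$, we have $\int_{\mathcal X}|k_h-k_\nu|^2\rho^2dx\lesssim\|h-\nu\|_{-1}^2$.*

**Lemma 3.2.** *For $h\in\mathcal H^0$, $T\ge1$ and every safe controller,*

$$\tfrac16\mathcal D[0,T]-C\le R_T(h)\le\mathcal D[0,T]+C.$$

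The main result consists of the following two theorems.

**Theorem 3.2.** *Let Assumption 2.1 hold, and run the barrier-GP controller with parameters $s\ge0$ and $\Delta_h$.*

1. *For every bounded Borel $h$, the state almost surely stays in $\mathcal X$ at all times. This remains true if the learned models are replaced by any causally chosen elements of $\mathcal H^0$.*
2. *If Assumption 2.2 holds, then $R_T(h)\lesssim\Psi(T)$ for all $T\ge1$.*
3. *If only $h\in\mathcal H^0$, then $R_T(h)\lesssim\Psi(T)+T^{1-2/(2s+n+2)}$.*

*Proof.* For the first claim, apply Lemma 2.2 in each epoch with $h=0$, and then use (2).

For the other claims, we bound the contribution of epoch $i$ to $\mathcal D$. Lemma A.1(i) shows that, given the past at the start of an epoch, the state has density at most $C\rho^2$ from one time unit later until the epoch ends. In particular, $\mathbb E|\log\rho(x_t)|\lesssim1$ at the start of every epoch. Since $|k_h|\lesssim1+|k_{\nu_i}|$, Lemma 2.2 bounds the contribution of the first time unit by a constant.

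By the density bound and Lemma 3.1, the rest of the epoch contributes at most

$$
C2^i\,\mathbb E\int|k_h-k_{\nu_i}|^2\rho^2dx\lesssim2^i\,\mathbb E\|h-\nu_i\|_{-1}^2 .
$$

This is bounded for $i=0$. For $i\ge1$, Theorem 3.1 bounds it by $C\Phi(2^{i-1})$ under Assumption 2.2, with the extra term $C2^{i(1-2/(2s+n+2))}$ otherwise. Sum over $i\le1+\log_2T$ and apply Lemma 3.2. ∎

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $s\ge0$ and $\Delta_h>0$. There are $c,T_0>0$ such that, for $T\ge T_0$, every safe controller on $[0,T]$ satisfies*

$$\sup_{h\in\mathcal H^s}R_T(h)\ge c\,\Psi(T).$$

The proof is in Appendix C. The controller in Theorem 3.3 may know $T$, whereas the controller in Theorem 3.2 does not use it.

The rates have a simple interpretation. At distance $\rho$ from the boundary, the optimal input has size $1/\rho$. A model error of size $\varepsilon$ on a cube of side $\ell$ changes this input by about $\varepsilon\ell/\rho$. If the state has spent time $\tau$ in the cube, then $\varepsilon^2\approx1/\tau$. Each cube that can be resolved therefore costs about $(\ell/\rho)^2$ whenever the elapsed time doubles. For $2\le n<2s+4$, the roughly $\delta^{1-n}$ cubes closest to the boundary dominate the sum. For $n>2s+4$, the interior dominates.

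## 4 The Price of the Boundary

To isolate the effect of the constraint, replace $\mathcal X$ by the torus $\mathbb R^n/\mathbb Z^n$, with smooth periodic $f,B,q$, invertible $B$, and periodic $h$. Drop the boundary condition in (6), use a uniform grid of cells of side $\ell\asymp t^{-1/(2s+n)}$, and take $\|\cdot\|_{-1}$ dual to the $H^1$ norm.

**Corollary 4.1.** *On the torus, uniformly over $h\in\mathcal H^s$, the resulting controller has regret $O(\log T)$ if $n=1$, $O(\log^2T)$ if $n=2$, and $O(T^{(n-2)/(2s+n)})$ if $n\ge3$.*

*Proof.* Repeat the proof of Theorem 3.2 with $\rho=\rho_Q=1$, treating the torus as one Whitney cube. Now $\varphi_\nu\asymp1$, and (3) is trivial for the $H^1$ norm. In Lemma A.1, Harnack's inequality applies on the torus itself. In Appendix B there is no boundary layer, and (11) holds with the Green function of $1-\Delta$. The right side of (13) becomes $\ell^{-n}\gamma(\ell)$, which has order $1$, $\log (2t)$ or $t^{(n-2)/(2s+n)}$ in the three cases. Sum over epochs. ∎

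**Example 4.1 (Lipschitz uncertainty).** For $s=1$, the regularity assumed in [1], the results are as follows.

| $n$ | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|
| Safe set (exact order) | $\log^2T$ | $T^{1/6}$ | $T^{2/7}$ | $T^{3/8}$ | $\sqrt T\log T$ |
| Torus (upper bound) | $\log T$ | $\log^2T$ | $T^{1/5}$ | $T^{1/3}$ | $\sqrt T$ |

## 5 Conclusion

For fully actuated diffusions with a quadratic input penalty, we have found the exact order of the regret of safe simultaneous learning and control. Safety is independent of the learned model, as envisaged in [1]. The speed of learning does depend on the safety constraint, and the boundary determines it when $n<2s+4$.

The analysis uses unbounded inputs and a time-invariant uncertainty, and its constants are not explicit. The main open problem is the underactuated case, which includes the quadrotor of [1]. Optimal adaptation to an unknown $s$ also remains open.

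## Appendix A: Closed-Loop Estimates

We first describe where the closed loop spends its time, and then prove Lemmas 3.1 and 3.2. For $0<y\le1$, define

$$\gamma(y)=y\ \ (n=1),\qquad\gamma(y)=y^2\log(e/y)\ \ (n=2),\qquad\gamma(y)=y^2\ \ (n\ge3).$$

We use Moser's Harnack inequality in the following form [24]. On a closed connected Riemannian manifold, let $U\ge0$ be a weak solution of

$$\partial_\tau U=\mathsf m^{-1}\operatorname{div}\big(\mathsf m(\mathsf A\nabla U+Ub')\big)+b\cdot\nabla U,\qquad\tau>0.$$

Suppose the coefficients are measurable and independent of time, the density $\mathsf m$ and the symmetric tensor $\mathsf A$ lie between two positive constants, and $b,b'$ are bounded. Then $U(\tau,y)\le C\,U(2\tau,y')$ whenever $\tau\le1$ and $\operatorname{dist}(y,y')\le C_0\sqrt\tau$. Here $C$ depends only on $C_0$, the manifold and the coefficient bounds.

**Lemma A.1 (Occupation under any model).** *Let $h,\nu\in\mathcal H^0$, and let $P_\tau$ be the transition kernel of (1) with $u=k_\nu(x_t)$. There is an invariant probability density $\mu$ with the following properties.*

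*(i) $P_\tau(x,dx')\asymp\mu(x')dx'\asymp\rho(x')^2dx'$ for all $x\in\mathcal X$ and $\tau\ge1$. Also, $P_\tau-\mu$ is $O(e^{-c\tau})$, both in total variation and as an operator on $L^2(\mu)$.*

*(ii) On a Whitney cube $Q'$ of side $\rho'$, we have $\int_{Q'}|\nabla\mu|^2\lesssim\rho'^2|Q'|$.*

*(iii) Let $Q$ be a cell from Section 2.1, let $|g|\le1_Q$, and put $\bar g=g-\mu(g)$. For every even $p$ and every initial state,*

$$\mathbb E\Big(\int_0^t\bar g(x_\tau)d\tau\Big)^p\lesssim\big(tm_Q\gamma(\ell_Q)\big)^{p/2}.$$

*Proof.* Write $\varphi=\varphi_\nu$ and $b=f+Bh-\frac12\operatorname{div}a$. The generator is

$$\mathcal A=\frac1{2\varphi^2}\operatorname{div}(\varphi^2a\nabla\,\cdot\,)+b\cdot\nabla .$$

We remove its singularity by the lifting that turns a three-dimensional Bessel process into Brownian motion. Let $\mathcal M$ be $\overline{\mathcal X}\times S^2$ with the sphere over each boundary point collapsed to a point. Near the collapsed set, represent $(x,\vartheta)$ by the boundary point nearest to $x$ and the vector $\rho(x)\vartheta\in\mathbb R^3$. These coordinates make $\mathcal M$ a closed connected smooth manifold.

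Since $\varphi\asymp\rho$, the metric $|dx|^2+\varphi^2|d\vartheta|^2$ is uniformly equivalent to a fixed smooth metric on $\mathcal M$. Its volume element is $\varphi^2dx\,d\vartheta$. Hence $\mathcal A+(2\varphi^2)^{-1}\Delta_{S^2}$ and its adjoint with respect to this volume satisfy the hypotheses of Harnack's inequality, uniformly in $h$ and $\nu$.

The lifted operator generates a Markov semigroup that commutes with rotations of $S^2$. Applied to $g\in C_c^\infty(\mathcal X)$, it gives a bounded solution $U(\tau,x)$ of $\partial_\tau U=\mathcal AU$. Interior parabolic $L^p$ regularity, the Itô–Krylov formula and Lemma 2.2 show that $U=P_\tau g$. Thus Harnack's inequality holds for $P_\tau g$ when $g\ge0$. As an inequality between measures, it extends to all Borel $g\ge0$.

Constants lie in the kernel of the lifted operator. By the Fredholm alternative, its adjoint has a nonzero stationary solution $\varpi$. The absolute value of an invariant signed density of a Markov semigroup is invariant, so we may take $\varpi\ge0$. Averaging over rotations makes $\varpi$ a function of $x$. After normalization, Harnack's inequality gives $\varpi\asymp1$. Therefore $\mu=\varpi\varphi^2\asymp\rho^2$ is invariant.

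(i) For $g\ge0$, invariance and Harnack's inequality give

$$\mu(g)\le\sup P_{1/2}g\lesssim\inf P_1g,\qquad\sup P_1g\lesssim\inf P_2g\le\mu(g).$$

The Markov property extends the comparison to $\tau\ge1$. We can also write $P_1=c\mu+(1-c)P'$, where $P'$ is a Markov kernel preserving $\mu$. This gives both forms of exponential decay.

(ii) The function $\varpi\asymp1$ solves $\operatorname{div}\big(\varphi^2(\frac12a\nabla\varpi-\varpi b)\big)=0$, and $\varphi\asymp\rho'$ on a fixed enlargement of $Q'$. Caccioppoli's inequality gives $\int_{Q'}|\nabla\varpi|^2\lesssim\rho'^{-2}|Q'|$. Now use $\nabla\mu=\varphi^2\nabla\varpi+2\varpi\varphi\nabla\varphi$.

(iii) Let $x\in\overline Q$ and $\tau\le1$. The intrinsic ball in $\mathcal X$ of radius $\sqrt\tau$ about $x$ has $\mu$-measure at least $c\rho_Q^2\tau^{n/2}$. Integrating Harnack's inequality over this ball gives

$$\rho_Q^2\tau^{n/2}P_\tau1_Q(x)\lesssim\mu(P_{2\tau}1_Q)=\mu(Q)\lesssim m_Q .$$

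Consequently,

$$\int_0^1P_\tau1_Q(x)\,d\tau\lesssim\int_0^1\min\{1,\ell_Q^n\tau^{-n/2}\}\,d\tau\lesssim\gamma(\ell_Q).$$

The strong Markov property extends this bound to all $x$. Put $N_\tau=P_\tau-\mu$. For $\tau\ge1$ we have $N_\tau=N_{\tau-1}P_1$, and $P_1|\bar g|\lesssim m_Q\lesssim\gamma(\ell_Q)$. With $|N_\tau|$ denoting the total variation kernel, it follows that

$$\sup_x\int_0^\infty|N_\tau|(x,|\bar g|)\,d\tau\lesssim\gamma(\ell_Q). \tag{7}$$

The moment in (iii) equals $p!$ times the integral of $P_{\tau_1}(\bar gP_{\tau_2}(\bar g\cdots P_{\tau_p}\bar g))$ over $\tau_i\ge0$ with $\sum\tau_i\le t$. Expand each $P_{\tau_i}$ as $\mu+N_{\tau_i}$. Since $\mu(\bar g)=0$, a term vanishes unless every $\mu$ is followed by an $N$. A surviving term thus has $j\le p/2$ factors $\mu$.

Take absolute values and integrate from the inside. Each $\mu$ contributes at most $Ctm_Q$, and each $N$ at most $C\gamma(\ell_Q)$ by (7). The term is therefore $O\big((tm_Q)^j\gamma(\ell_Q)^{p-j}\big)$. Since $\gamma(\ell_Q)\lesssim1\lesssim tm_Q$, the claim follows. ∎

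*Proof of Lemma 3.1.* Put $v=\varphi_h-\varphi_\nu$, $\kappa=\lambda_h-\lambda_\nu$ and $F=(h-\nu)\cdot B^\top\nabla\varphi_\nu$. Then

$$(-L_h+q-\lambda_h)v=F+\kappa\varphi_\nu,\qquad v\in H_0^1,\qquad\int v=0. \tag{8}$$

Multiplication by a $W^{1,p}$ function is bounded on $H_0^1$ when $p>\max\{n,2\}$. Lemma 2.1 therefore gives $\|F\|_{-1}\lesssim\|h-\nu\|_{-1}$.

We claim that every triple $(v,\kappa,F)$ satisfying (8) obeys $\|v\|_{H^1}+|\kappa|\lesssim\|F\|_{-1}$. If not, there are $h_i,\nu_i\in\mathcal H^0$ and solutions with $\|v_i\|_{H^1}+|\kappa_i|=1$ and $\|F_i\|_{-1}\to0$. The expression $\frac12\operatorname{div}(a\nabla v_i)+F_i$ is bounded in $L^2$, hence precompact in $H^{-1}$. Along a subsequence, $v_i$ therefore converges strongly in $H_0^1$, $\kappa_i$ converges, and $h_i,\nu_i$ converge weak-$\ast$. By Lemma 2.1, the limits satisfy (8) with $F=0$ and $(v,\kappa)\ne0$. Elliptic regularity gives $v\in W^{2,p}$ for all $p<\infty$.

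Changing signs, assume $\kappa\ge0$. Let $c_*$ be the least real number such that $v+c_*\varphi_h\ge0$. This function is a supersolution. By the strong maximum principle and Hopf's lemma, it is either zero or bounded below by a positive multiple of $\rho$. Minimality excludes the second case. Hence $\kappa=0$, and $\int v=0$ forces $v=0$. This contradiction proves the claim.

Finally,

$$k_h-k_\nu=B^\top\Big(\frac{\nabla v}{\varphi_h}-\frac{v\nabla\varphi_\nu}{\varphi_h\varphi_\nu}\Big),$$

so $\rho|k_h-k_\nu|\lesssim|\nabla v|+|v|/\rho$. Apply (3). ∎

The remaining estimates concern an arbitrary safe controller. Put $z_t=u_t-k_h(x_t)$ and

$$Z_{t_1,t_2}=\exp\Big(-\int_{t_1}^{t_2}z\cdot dW-\frac12\int_{t_1}^{t_2}|z|^2dt\Big).$$

Let $\mathbb E^*_x$ denote expectation for the closed loop $u=k_h(x_t)$ started at $x$. If $F\ge0$ is a functional of the path on $[t_1,t_2]$, possibly with $\mathcal F_{t_1}$-measurable parameters, then

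$$\mathbb E_h[Z_{t_1,t_2}F\mid\mathcal F_{t_1}]\le\mathbb E^*_{x_{t_1}}F. \tag{9}$$

To see this, stop when $\int_{t_1}^t|z|^2$ reaches $j$. By Girsanov's theorem and uniqueness in law, the process under the tilted measure follows the optimal closed loop up to that time. This proves (9) with the left side restricted to the event that no stopping occurs. Let $j\to\infty$.

*Proof of Lemma 3.2.* The Itô–Krylov formula gives the pathwise identity

$$\int_0^T\Big(q+\frac12|u|^2-\lambda_h\Big)dt=\frac12\int_0^T|z|^2dt+V_h(x_0)-V_h(x_T)-\int_0^Tk_h\cdot dW. \tag{10}$$

Since $V_h\ge-C$, localization and monotone convergence give the upper bound.

For the lower bound, we may assume $\mathbb E_h\int_0^T|u|^2<\infty$. Set

$$I=\int_0^T|z|^2dt,\qquad M=\int_0^Tz\cdot dW,\qquad\Xi=\tfrac12I+M-V_h(x_T).$$

The integral $\int_0^Tu\cdot dW$ has mean zero. Hence (10) shows that $\Xi$ is integrable, with mean $R_T(h)-V_h(x_0)$. By (9) and Lemma A.1(i),

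$$\mathbb E_he^{-M-I/2+3V_h(x_T)/2}\lesssim\int\rho^{-3/2}\rho^2dx\lesssim1 .$$

Also $\mathbb E_he^{-M/2-I/8}\le1$. The Cauchy–Schwarz inequality combines these bounds into $\mathbb E_he^{I/16-3\Xi/4}\lesssim1$. Jensen's inequality gives $\mathbb E_hI\le12R_T(h)+C$, as required. ∎

**Lemma A.2 (Occupation under any controller).** *Let $h\in\mathcal H^0$, $\mathcal D[0,T]<\infty$ and $0\le j\le T-2$. If $w:\mathcal X\to[0,1]$ is an $\mathcal F_j$-measurable random function, then*

$$c\,\mathbb E_h\!\int w\rho^2dx-\mathcal D[j,j+2]\ \le\ \mathbb E_h\!\int_{j+1}^{j+2}w(x_\tau)d\tau\ \le\ C\,\mathbb E_h\!\int w\rho^2dx+\mathcal D[j,j+2].$$

*Proof.* Let $F=\int_{j+1}^{j+2}w(x_\tau)d\tau\in[0,1]$. Apply (9) to $e^{\pm F}$ and use the conditional Jensen inequality. This gives

$$\pm\mathbb E_hF-\mathcal D[j,j+2]\le\mathbb E_h\log\mathbb E^*_{x_j}e^{\pm F}.$$

Now $e^F\le1+2F$ and $e^{-F}\le1-F/2$, while $\mathbb E^*_{x_j}F\asymp\int w\rho^2$ by Lemma A.1(i). ∎

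## Appendix B: Proof of Theorem 3.1

The claim is trivial for bounded $t$, so assume that $t$ is large. Projection does not increase the error, so it suffices to bound $\hat h-h$. We treat one component at a time. Shift time so that the data cover $[0,t]$. By Lemma A.1(i), the initial law is then at most $C\mu$.

**The error on one cell.** We drop the index $Q$. Write $h=\Theta^\top e+r$ on $Q$, where $r$ is orthogonal to the entries of $e$ in $L^2(Q,dx)$. Comparison with a Taylor polynomial (with zero if $s=0$) gives $|\Theta|\lesssim1$ and $|r|\lesssim\ell^s$. Define

$$
G=\frac{\mu(1_Qee^\top)}m,\qquad\hat G=\frac{\int_0^t1_Qee^\top d\tau+\ell^2I}{tm},\qquad\beta=\frac{\mu(1_Qer)}m,
$$

$$
\xi=\frac1{tm}\Big[\int_0^t1_Qe\,dW+\int_0^t\big(1_Qer-\mu(1_Qer)\big)d\tau\Big],
$$

where the integrands are evaluated along the trajectory. By Lemma A.1(i), the eigenvalues of $G$ are of order one. Formula (5) gives

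$$
\hat\Theta-\Theta=G^{-1}\xi+E,\qquad E=\hat G^{-1}\Big[(G-\hat G)G^{-1}\xi+\beta-\frac{\ell^2\Theta}{tm}\Big].
$$

Lemma A.1(iii), the Burkholder–Davis–Gundy inequality and (4) imply, for each finite $p$,

$$\|\xi\|_{L^p(\mathbb P)}\lesssim(tm)^{-1/2},\qquad\|\hat G-G\|_{L^p(\mathbb P)}\lesssim\big(\gamma(\ell)/(tm)\big)^{1/2}\lesssim\ell^{1/2}.$$

We always have $|\hat G^{-1}|\le tm/\ell^2\lesssim\ell^{-2s-2}$. Moreover, $|\hat G^{-1}|\lesssim1$ unless $|\hat G-G|\ge c$, an event whose probability is $O(\ell^{p/2})$ for every $p$. Thus $\hat G^{-1}$ has bounded moments of all orders. Hölder's inequality gives

$$\mathbb E|E|^2\lesssim\frac{\gamma(\ell)}{(tm)^2}+|\beta|^2 .$$

Since $|\beta|\lesssim\ell^s$, we also have $\mathbb E|\hat\Theta-\Theta|^2\lesssim\ell^{2s}$.

Orthogonality gives a second bound on $\beta$. We may subtract from $\mu$ its average over $Q$ in the definition of $\beta$. Poincaré's inequality then yields

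$$m|\beta|^2\lesssim\ell^{2s+2}\rho_Q^{-2}\int_Q|\nabla\mu|^2 .$$

The total error consists of the residuals $-r$, the remainders $e_Q^\top E_Q$, the linear terms $e_Q^\top G_Q^{-1}\xi_Q$, and the error in the boundary layer. We bound these in turn.

**The residuals.** The function $r$ has mean zero on each cell. By Poincaré's inequality and (4),

$$\Big\|\sum_Q1_Qr\Big\|_{-1}^2\lesssim\sum_Q\ell_Q^{2s+n+2}\lesssim\frac1t\sum_Q(\ell_Q/\rho_Q)^2 .$$

**The remainders.** The quantities $\ell_Q$ and $\rho_Q$ are constant within a Whitney cube. Hence (3), (4) and Lemma A.1(ii) give

$$\mathbb E\Big\|\sum_Q1_Qe_Q^\top E_Q\Big\|_{-1}^2\lesssim\sum_Qm_Q\mathbb E|E_Q|^2\lesssim\frac1t\sum_Q\gamma(\ell_Q)+\sum_Q\ell_Q^{2s+n+2}.$$

**The linear terms.** Let $\zeta=\sum_Q1_Qe_Q^\top G_Q^{-1}\xi_Q$. For $\psi\in H_0^1$, put

$$g_\psi=\sum_Qm_Q^{-1}\Big(\int_Q\psi e_Q\,dx\Big)^{\!\top}G_Q^{-1}e_Q1_Q .$$

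Then

$$t\langle\zeta,\psi\rangle=\int_0^tg_\psi\,dW+\int_0^t\big(rg_\psi-\mu(rg_\psi)\big)d\tau .$$

Use the Itô isometry, the $L^2(\mu)$ decay in Lemma A.1(i), the bound on the initial law, and $|r|\lesssim1$. They give

$$\mathbb E\langle\zeta,\psi\rangle^2\lesssim\frac{\mu(g_\psi^2)}t\lesssim\frac1t\sum_Qm_Q^{-1}\Big|\int_Q\psi e_Q\,dx\Big|^2 .$$

Summing over an orthonormal basis of $H_0^1$ yields $\mathbb E\|\zeta\|_{-1}^2\lesssim t^{-1}\sum_Qm_Q^{-1}\|1_Qe_Q\|_{-1}^2$.

The Dirichlet Green function $\mathcal G(x,x')$ of the Laplacian on $\mathcal X$ is at most a constant times $\rho(x)$ if $n=1$, $\log\big(1+\rho(x)\rho(x')/|x-x'|^2\big)$ if $n=2$, and $|x-x'|^{2-n}$ if $n\ge3$ [25]. In every dimension, therefore,

$$\|1_Qe_Q\|_{-1}^2\lesssim\int_Q\int_Q\mathcal G\lesssim m_Q\,\gamma(\ell_Q/\rho_Q), \tag{11}$$

and so

$$\mathbb E\|\zeta\|_{-1}^2\lesssim\frac1t\sum_Q\gamma(\ell_Q/\rho_Q). \tag{12}$$

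**The boundary layer.** A point $x$ in a discarded cube has $\rho(x)\lesssim\delta$. Since the boundary is smooth, its nearest cell $Q$ is within $C\delta$ of it, and hence $\rho_Q\asymp\ell_Q\asymp\delta$. The Taylor comparison above gives $|h(x)-\Theta_Q^\top e_Q(x)|\lesssim\delta^s$. Thus $\mathbb E|\hat h(x)-h(x)|^2\lesssim\delta^{2s}$. By (3), the layer contributes at most $C\delta^{2s}\int_{\{\rho\le C\delta\}}\rho^2\lesssim\delta^{2s+3}=\delta^{1-n}/t$.

**Summation.** Both $(\ell_Q/\rho_Q)^2$ and $\gamma(\ell_Q)$ are $O(\gamma(\ell_Q/\rho_Q))$. We have shown that

$$t\,\mathbb E\|\hat h-h\|_{-1}^2\lesssim\delta^{1-n}+\sum_Q\gamma(\ell_Q/\rho_Q). \tag{13}$$

Write the sum as a volume integral and integrate over the level sets of $\rho$. For $n=1$, it is at most $C\int_{c\delta}^Cy^{-1}dy\lesssim\log t$. For $n=2$, it is at most $C\int_{c\delta}^Cy^{-2}\log(2+y/\delta)\,dy\lesssim\delta^{-1}$. For $n\ge3$, it is at most a constant times

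$$\int_{c\delta}^C(ty^2)^{\frac{n-2}{2s+n}}\,\frac{dy}{y^2}. \tag{14}$$

The exponent of $y$ in (14) is less than, equal to, or greater than $-1$ according as $n$ is less than, equal to, or greater than $2s+4$. The integral then has order $\delta^{1-n}$, $\sqrt t\log t$, or $t^{(n-2)/(2s+n)}$. In all cases, (13) is $O(\Phi(t))$.

If only $h\in\mathcal H^0$, replace the bound $|r|\lesssim\ell^s$ by $|r|\lesssim1$. The estimates for $\xi$, $\hat G$ and $\zeta$ do not change. The sum $\sum\ell_Q^{2s+n+2}$ becomes $\sum\ell_Q^{n+2}\lesssim\delta^2$, and the layer contributes $O(\delta^3)$. This proves the second claim. ∎

## Appendix C: Proof of Theorem 3.3

We construct uncertainties whose optimal feedbacks are explicit. We then show that every safe controller pays for each cube of the construction when the elapsed time doubles.

By Assumption 2.1, the eigenfunction $\varphi_0$ of the model $\nu=0$ is smooth up to the boundary. Fix $\rho_*\in(0,1)$ so that $|k_0|\asymp1/\rho$ on the collar $\{\rho<\rho_*\}$. There we also have $|\nabla^jk_0|\lesssim\rho^{-1-j}$.

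Let $t_0\ge1$. Call a finite family $\mathcal Q$ of disjoint cubes in the collar *admissible* if each $Q\in\mathcal Q$, of side $\ell_Q$, lies in a Whitney cube of side $\rho_Q$ and satisfies

$$t_0\,m_Q\,\ell_Q^{2s}\ge2^{-(2s+n)},\qquad m_Q=\rho_Q^2\ell_Q^n. \tag{15}$$

Put $\omega_Q=(\ell_Q/\rho_Q)^2\le1$ and $S=\sum_{Q\in\mathcal Q}\omega_Q$.

**Lemma C.1 (Explicit alternatives).** *For an admissible family there are uncertainties $h_\theta\in\mathcal H^s$, indexed by $\theta\in[0,1]^{\mathcal Q}$, that vanish outside the cubes. On $Q$, both $h_\theta$ and $k_{h_\theta}$ depend only on $\theta_Q$. There is a subcube $Q^-\subset Q$ with $|Q^-|\asymp|Q|$ such that changing $\theta_Q$ by $\varepsilon>0$ changes $h_\theta$ by at most $C\varepsilon\ell_Q^s$ on $Q$, and changes $k_{h_\theta}$ by at least $c\varepsilon\ell_Q^s\sqrt{\omega_Q}$ on $Q^-$.*

*Proof.* Fix a nonzero $\chi\in C_c^\infty((-\frac12,\frac12)^n)$ and a small constant $\kappa>0$. Set

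$$\psi=\kappa\sum_Q\theta_Q\frac{\ell_Q^{s+2}}{\rho_Q}\,\chi\Big(\frac{x-x_Q}{\ell_Q}\Big),\qquad k=k_0+B^\top\nabla\psi .$$

For small $\kappa$, we have $|k|\asymp1/\rho_Q$ on $Q$. On the cubes, define

$$h_\theta=-\Big(L_0\psi+k_0\cdot B^\top\nabla\psi+\tfrac12|B^\top\nabla\psi|^2\Big)\frac k{|k|^2},$$

and put $h_\theta=0$ elsewhere. The product rule gives $(-L_{h_\theta}+q)(\varphi_0e^\psi)=\lambda_0\varphi_0e^\psi$. By uniqueness in (6), $k_{h_\theta}=k$.

Since $\ell_Q\le\rho_Q\le1$, we have on $Q$

$$|\nabla^jh_\theta|\lesssim\kappa\ell_Q^{s-j}\quad(0\le j\le\lceil s\rceil),\qquad|\partial_{\theta_Q}h_\theta|\lesssim\kappa\ell_Q^s.$$

The pieces have disjoint compact supports, so $h_\theta\in\mathcal H^s$ once $\kappa$ is small enough. Finally, take $Q^-$ to be the rescaled copy of a cube on which $|\nabla\chi|$ is bounded below. ∎

Give the coordinates $\theta_Q$ independent uniform distributions. Fix a safe controller, and let $\bar{\mathcal D}$ be the prior average of $\mathcal D$. Below, $\mathbb E$ and $\mathbb P$ include the prior.

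**Lemma C.2 (Cost of one doubling).** *There is a constant $A_0$ with the following property. Suppose $A\ge A_0$ and $1+\bar{\mathcal D}[0,T]\le AS$. Then $\bar{\mathcal D}[t,2t]\gtrsim S$ for every integer $t$ with $At_0\le t\le T/2$.*

*Proof.* Let $\eta\in(0,1)$ be a small constant, chosen below. By (15), $tm_Q\ge tm_Q\ell_Q^{2s}\gtrsim A$. For large $A_0$, there is therefore an integer $i_Q\ge1$ with

$$\eta/4<4^{-i_Q}\ell_Q^{2s}\,tm_Q\le\eta .$$

Condition on all binary digits of each $\theta_Q$ except digit $i_Q$. The hidden digits are independent fair bits. Let $h^0_Q,h^1_Q$ and $k^0_Q,k^1_Q$ be the two remaining possibilities on $Q$, extended by zero. Lemma C.1 gives

$$|h_Q^1-h_Q^0|^2\lesssim\frac\eta{tm_Q}1_Q,\qquad|k_Q^1-k_Q^0|^2\gtrsim\frac{\eta\,\omega_Q}{tm_Q}1_{Q^-}. \tag{16}$$

The likelihood (2) factors over the cubes. The posterior log-odds of the hidden digit of $Q$, given $\mathcal F_\tau$ and the revealed digits, are therefore

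$$\Lambda_Q(\tau)=\int_0^\tau(h_Q^1-h_Q^0)\cdot dW\pm\frac12\int_0^\tau|h_Q^1-h_Q^0|^2d\tau',$$

with the sign determined by the true digit. Let $\tau_Q$ be the first time that $|\Lambda_Q|=1$.

*Most digits remain uncertain.* The inequalities of Doob and Markov give

$$\mathbb P(\tau_Q\le2t)\le5\,\mathbb E\int_0^{2t}|h_Q^1-h_Q^0|^2d\tau .$$

The function $w=\sum_Q\omega_Q1_Q/(tm_Q)$ satisfies $\|w\|_\infty\lesssim1/A$ and $\int w\rho^2\lesssim S/t$. Apply Lemma A.2 to $w/\|w\|_\infty$, and sum over $j=0,\dots,2t-2$. With (16), this gives

$$\sum_Q\omega_Q\mathbb P(\tau_Q\le2t)\lesssim\eta\,\mathbb E\int_0^{2t}w(x_\tau)d\tau\lesssim\eta\Big(S+\frac{1+\bar{\mathcal D}[0,T]}A\Big)\lesssim\eta S .$$

We can thus fix $\eta$, independently of $A$, so that

$$\sum_Q\omega_Q\mathbb P(\tau_Q>2t)\ge S/2. \tag{17}$$

*Visits to uncertain cubes are costly.* Suppose $\tau<\tau_Q$ and $x_\tau\in Q^-$. Each of the two possible optimal inputs then has posterior probability at least $1/(1+e)$. Since $u_\tau$ is $\mathcal F_\tau$-measurable, (16) yields

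$$\bar{\mathcal D}[t,2t]\gtrsim\mathbb E\int_t^{2t}\sum_Q1_{\{\tau<\tau_Q\}}\frac{\omega_Q}{tm_Q}1_{Q^-}(x_\tau)\,d\tau. \tag{18}$$

*Avoiding these cubes is also costly.* For $j=t,\dots,2t-2$, put

$$w_j=\sum_Q1_{\{j<\tau_Q\}}\frac{\omega_Q}{tm_Q}1_{Q^-}.$$

For fixed $\theta$, this function is $\mathcal F_j$-measurable. It is at most one when $A_0$ is large.

On each interval $[j+1,j+2]$, replace the integrand in (18) by $w_j(x_\tau)$. The term of $Q$ changes only when $\tau\in[\tau_Q,\tau_Q+2]$. The total change is thus at most $2\sum_Q\omega_Q/(tm_Q)\lesssim S/A$. By Lemma A.2 and (17),

$$\sum_{j=t}^{2t-2}\mathbb E\int_{j+1}^{j+2}w_j(x_\tau)d\tau\ge cS-2\bar{\mathcal D}[t,2t].$$

Substituting into (18), we obtain

$$C\,\bar{\mathcal D}[t,2t]\ge cS-2\bar{\mathcal D}[t,2t]-CS/A .$$

Taking $A_0$ large proves the lemma. ∎

*Proof of Theorem 3.3.* By Lemma 3.2, it suffices to find an admissible family for which $\bar{\mathcal D}[0,T]\gtrsim\Psi(T)$.

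Suppose $n\ge2$. Take $t=\lfloor T/2\rfloor$, $A=A_0$ and $t_0=t/A_0$. Let $\mathcal Q$ consist of the cells of Section 2.1, for record length $t_0$, that lie in the collar. This family is admissible. With $\delta_0=t_0^{-1/(2s+n+2)}$, it covers $\{C\delta_0\le\rho\le\rho_*/2\}$ for large $T$. Evaluating the integral as in (14) gives

$$S\gtrsim\int_{C\delta_0}^{c\rho_*}(t_0y^2)^{\frac{n-2}{2s+n}}\,\frac{dy}{y^2}\gtrsim\Psi(T).$$

Either $1+\bar{\mathcal D}[0,T]>A_0S$, or Lemma C.2 applies. In both cases, $\bar{\mathcal D}[0,T]\gtrsim\Psi(T)$.

Suppose $n=1$. Take $t_0=\sqrt T$ and $A=T^{1/4}$. Let $\mathcal Q$ consist of the undivided Whitney intervals in the collar of length at least $t_0^{-1/(2s+3)}$. This family is admissible. Each $\omega_Q$ equals one, so $S\asymp\log T$.

If $1+\bar{\mathcal D}[0,T]>T^{1/4}S$, the claim follows. Otherwise, apply Lemma C.2 to every power of two $t\in[T^{3/4},T/2]$. The prior is the same for all these $t$, and the intervals $[t,2t]$ have disjoint interiors. There are at least $c\log T$ of them, so $\bar{\mathcal D}[0,T]\gtrsim\log^2T$. ∎
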